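\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newcounter{alg}
\newenvironment{algdesc}[1]
 {\refstepcounter{alg}\begin{quote}\textbf{Algorithm \thealg} \emph{(#1).}}
 {\end{quote}}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\newcommand{\xavg}{x^{\mathrm{avg}}}
\newcommand{\yavg}{y^{\mathrm{avg}}}
\newcommand{\zavg}{z^{\mathrm{avg}}}

\title{A short convergence proof for Bregman primal--dual methods
with logarithmically homogeneous kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates obtained by Jiang, Shao, and
Vandenberghe for the Bregman primal--dual hybrid gradient and extragradient
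methods with line search, applied to the exact-penalty formulation of a
self-dual conic linear program. For a logarithmically homogeneous kernel the
rate is $O((\log k)/k)$, and it is $O(1/k)$ when the kernel is finite at a
solution. We write the two methods as one recursion and telescope tangent
functions of the kernel, which are finite everywhere, in place of Bregman
distances. The last tangent function is bounded by rescaling the last iterate.
The result is a single inequality that yields both rates for both methods,
with the original constants.
\end{abstract}

\section{Introduction}

The cost of a primal--dual proximal method for a conic linear program (LP) is
often dominated by projections. For some cones these become much cheaper when
the Euclidean distance is replaced by the Bregman distance of a
logarithmically homogeneous kernel. The analysis then becomes harder. The
usual bounds on the duality gap are proportional to the largest Bregman
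distance between a feasible point and the starting point, and for such kernels
this quantity is infinite.

Jiang, Shao, and Vandenberghe~\cite{JSV:26} overcome this difficulty for the
self-dual LP
\[
\begin{array}{ll}
\mbox{minimize} & -b^Tx\\
\mbox{subject to} & Ax-b\in K^*,\quad x\in K,
\end{array}
\]
where $A=-A^T$ and $K\subset\reals^n$ is a proper cone. Given a strictly
feasible $\hat x$, its slack $\hat s=A\hat x-b$, and $\mu>\hat s^T\hat x$,
they pass to the exact-penalty problem
\begin{equation}\label{e-prob}
\begin{array}{ll}
\mbox{minimize} & q(x)=-b^Tx+\max\limits_{u\in C}\,(b-Ax)^Tu\\
\mbox{subject to} & x\in C=\{u\in K\mid \hat s^Tu\leq\mu\}.
\end{array}
\end{equation}
(The maximum is written there as $\delta_C^*(b-Ax)$ or
$\mu\sigma_{K^*}(b-Ax,\hat s)$.) They solve~\eqref{e-prob} by Bregman versions
of the primal--dual hybrid gradient (PDHG) and extragradient (EG) methods with
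line search. Their main convergence theorem \cite[theorem~5]{JSV:26} bounds
$q$ at the averaged iterates by $O((\log k)/k)$. A companion
\cite[theorem~6]{JSV:26} gives $O(1/k)$ when the kernel $\phi$ is finite at a
solution. For PDHG, both bounds contain an extra term that measures the total
increase of the stepsizes.

\paragraph{Tangent functions}
Let $\ell_x$ be the affine function tangent to $\phi$ at $x$, so that the
Bregman distance is $d(u,x)=\phi(u)-\ell_x(u)$. The standard analysis
telescopes to $d(u,x_0)-d(u,x_{k+1})$ and drops the second term. It is this
step that makes the bound blow up, because $\phi(u)$ cancels in the difference
\[
d(u,x_0)-d(u,x_{k+1})=\ell_{x_{k+1}}(u)-\ell_{x_0}(u).
\]
The right-hand side is affine in $u$ and finite on all of $C$. We keep it, and
bound it using the fact that the tangent function at a \emph{multiple} of
$x_{k+1}$ also lies below $\phi$.

\paragraph{Contributions}
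We prove theorems~5 and~6 of~\cite{JSV:26}, for the same algorithms and with
the same constants. The proof is self-contained, and it is simpler than the
original in three ways.
\begin{itemize}
\item The original rests on two ergodic theorems, one for each method. Here
both methods are instances of the recursion~\eqref{e-common}, which is summed
once.
\item The original estimates $\phi$ at perturbed comparison points. For this
it extends the homogeneity identity to the boundary of $K$, using closedness
of $\phi$, and proves that $\phi$ is monotone in the cone order, by different
arguments in the interior and on the boundary. Here these steps are replaced
by the one-line inequality~\eqref{e-scale}, which treats interior and boundary
points alike. Closedness is not used.
\item The two rates no longer need separate perturbation arguments. They are
two substitutions in one inequality (Theorem~\ref{thm-main}). No duality
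theory is needed either.
\end{itemize}

\paragraph{Related work}
The closest work is~\cite{JSV:26}. From it we keep the stepsize bound, the
summation by parts for PDHG, the choice of reference points and weights in
Theorems~\ref{thm-log} and~\ref{thm-finite}, and the two elementary estimates
that finish their proofs. The analysis in~\cite{JSV:26} moves the comparison
point toward a reference point, as in~\cite{Nes:11,AHR:12,LFN:18}. An abstract
version of that argument, for exp-concave kernels and with a classical bound
as its hypothesis, is \cite[proposition~1]{DMT:26}. The same weights appear in
our proof, but they combine two affine inequalities, and the kernel is never
evaluated at the moved point.

De Marchi, Malitsky, and Taylor~\cite{DMT:26} also give a direct analysis of
(proximal) mirror descent in which the distance to the solution does not
appear. It concerns the last iterate in a minimization problem, and applies
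exp-concavity at every iteration of a Lyapunov argument. We use homogeneity
once, after summing.

The individual tools below are known. The affine form~\eqref{e-prox} of the
three-point inequality~\cite{ChT:93} is used by Nemirovski~\cite{Nem:04}.
Inequality~\eqref{e-scale} comes from a classical scaling rule for
logarithmically homogeneous barriers~\cite{NeN:94}; optimized over its
parameter, it is the exp-concavity inequality of \cite[lemma~1]{DMT:26}. The
recursion~\eqref{e-common} combines the proximal point view of
PDHG~\cite{HeY:12,ChP:16} with the extragradient condition
of~\cite{Nem:04,Tse:08}, in the spirit of hybrid proximal
methods~\cite{SoS:00}.

\paragraph{Paper outline}
Section~\ref{s-methods} lists the assumptions and puts the two methods in a
common form. Section~\ref{s-analysis} derives two inequalities for tangent
functions, bounds the stepsizes, and states the theorems.
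Section~\ref{s-conclusion} concludes. The theorems are proved in
Appendix~\ref{s-proofs}.

\section{Primal--dual proximal methods}\label{s-methods}

\subsection{Assumptions}

For a kernel $\phi:\reals^n\to\reals\cup\{+\infty\}$ and $x\in\intr(K)$, write
\[
\ell_x(u)=\phi(x)+\nabla\phi(x)^T(u-x),\qquad d(u,x)=\phi(u)-\ell_x(u).
\]
Let $C^\circ=C\cap\intr(K)$. The following assumptions are in force
throughout. They are those of~\cite{JSV:26}, except that $\phi$ need not be
closed.
\begin{enumerate}[label=B\arabic*.,ref=B\arabic*]
\item\label{B1} $K$ is a proper cone, $A=-A^T$, $\hat x\in\intr(K)$,
$\hat s=A\hat x-b\in\intr(K^*)$, and $\mu>\hat s^T\hat x$.
\item\label{B2} $\phi$ is convex, and it is finite and differentiable on
$\intr(K)$.
\item\label{B3} For some norm, $d(u,x)\geq\frac12\|u-x\|^2$ whenever
$u\in C\cap\dom\phi$ and $x\in C^\circ$.
\item\label{B4} For $x\in C^\circ$ and $a\in\reals^n$, the projection
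$P(x,a)=\argmin_{u\in C}\,(a^Tu+d(u,x))$ is a single point of $C^\circ$.
\item\label{B5} $\dom\phi\subseteq K$, and there is a $\nu>0$ with
$\phi(\lambda x)=\phi(x)-\nu\log\lambda$ for $x\in\intr(K)$ and $\lambda>0$.
\end{enumerate}
By~\ref{B1}, the set $C$ is compact and convex, and $\hat x\in C^\circ$.

\subsection{Bregman PDHG and EG with line search}

Both methods have parameters $\beta\in(0,1)$, $0<t_{-1}\leq\bar t$, and
$\gamma_k\geq1$. Iteration $k=0,1,\ldots$ tries the stepsizes
$t=\beta^j\min\{\bar t,\gamma_kt_{k-1}\}$ for $j=0,1,\ldots$, and $t_k$ is the
first one that passes a test.

\begin{algdesc}{Bregman PDHG}\label{alg-pdhg}
Fix $x_0,z_0\in C^\circ$ and $\delta\in(0,1]$. The trial points and the test
are
\begin{gather}
x^+=P\big(x_k,\,t(Az_k-b)\big),\qquad
z^+=P\big(z_k,\,t(A(2x^+-x_k)-b)\big),\nonumber\\
-t\,(z^+-z_k)^TA(x^+-x_k)\leq\delta\big(d(x^+,x_k)+d(z^+,z_k)\big).
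\label{e-test-pdhg}
\end{gather}
The accepted points $x^+,z^+$ become $x_{k+1},z_{k+1}$.
\end{algdesc}

\begin{algdesc}{Bregman EG}\label{alg-eg}
Fix $x_0\in C^\circ$ and put $\delta=1$. The trial points and the test are
\begin{gather}
\bar x=P\big(x_k,\,t(Ax_k-b)\big),\qquad
x^+=P\big(x_k,\,t(A\bar x-b)\big),\nonumber\\
t\,(A\bar x-b)^T(\bar x-x^+)\leq d(x^+,x_k).\label{e-test-eg}
\end{gather}
The accepted points $\bar x,x^+$ become $\bar x_k,x_{k+1}$.
\end{algdesc}
These are algorithms~1 and~2 of~\cite{JSV:26} for problem~\eqref{e-prob}. (To
match~\eqref{e-test-eg} with the test given there, use $\bar x^TA\bar x=0$.)

\subsection{A common recursion}

We work with pairs $y=(x,z)\in C\times C$ and put $\phi(y)=\phi(x)+\phi(z)$.
On pairs, $\ell$ and $d$ are then sums over the two components, and $P$ acts
on each component. For $u=(u_1,u_2)$, define
\begin{align*}
F(y)&=(Az-b,\;Ax-b),\\
G(y,u)&=F(y)^T(y-u)=-b^T(x+z)+(b-Az)^Tu_1+(b-Ax)^Tu_2.
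\end{align*}
The last expression, which uses $A=-A^T$, shows that $G$ is affine in each
argument and that
\begin{equation}\label{e-G}
G(y,u)=-G(u,y),\qquad \max_{u\in C\times C}G(y,u)=q(x)+q(z).
\end{equation}

Let $y_k=(x_k,z_k)$ and $\Delta_k=y_{k+1}-y_k$. For each method there are
points $\bar y_k\in C\times C$ and a symmetric matrix $S$ such that
\begin{subequations}\label{e-common}
\begin{align}
y_{k+1}&=P\big(y_k,\;t_k(F(\bar y_k)+S\Delta_k)\big),\label{e-common-a}\\
t_kG(\bar y_k,y_{k+1})&\leq d(y_{k+1},y_k)+\tfrac12t_k\Delta_k^TS\Delta_k.
\label{e-common-b}
\end{align}
\end{subequations}
\begin{itemize}
\item \emph{PDHG.} Take $\bar y_k=y_{k+1}$ and
$S=\left[\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\right]$, so that
$\frac12y^TSy=z^TAx$. Then
\[
F(y_{k+1})+S\Delta_k=\big(Az_k-b,\;A(2x_{k+1}-x_k)-b\big),
\]
which gives~\eqref{e-common-a}. The left-hand side of~\eqref{e-common-b} is
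zero. The right-hand side is nonnegative by~\eqref{e-test-pdhg}, since
$\delta\leq1$.
\item \emph{EG.} Take $z_k=x_k$, $\bar y_k=(\bar x_k,\bar x_k)$, and $S=0$.
Then~\eqref{e-common-a} is the update of $x_k$, and~\eqref{e-common-b}
is~\eqref{e-test-eg} multiplied by two.
\end{itemize}

\section{Convergence analysis}\label{s-analysis}

\subsection{Tangent functions}

\paragraph{Projection}
Let $x^+=P(x,a)$. Since $x^+\in\intr(K)$, the first-order optimality condition
holds: $a^T(x^+-u)\leq(\nabla\phi(x^+)-\nabla\phi(x))^T(u-x^+)$ for all
$u\in C$. The affine function $\ell_{x^+}-\ell_x$ has gradient
$\nabla\phi(x^+)-\nabla\phi(x)$ and equals $d(x^+,x)$ at $x^+$. The optimality
condition therefore reads
\begin{equation}\label{e-prox}
a^T(x^+-u)+d(x^+,x)\leq\ell_{x^+}(u)-\ell_x(u)\quad\mbox{for all $u\in C$}.
\end{equation}
Points with $\phi(u)=+\infty$ are included.

\paragraph{Scaling}
Let $x\in\intr(K)$, $w\in\dom\phi$, and $\xi>0$. By~\ref{B5},
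$\phi(x/\xi)=\phi(x)+\nu\log\xi$, and differentiating in $x$ gives
$\nabla\phi(x/\xi)=\xi\nabla\phi(x)$. Hence, by convexity,
\begin{equation}\label{e-scale}
\ell_x(\xi w)+\nu\log\xi=\ell_{x/\xi}(w)\leq\phi(w).
\end{equation}
Dividing by $\xi$ and letting $\xi\to\infty$ shows that the linear function
$w\mapsto\nabla\phi(x)^Tw$ is nonpositive on $\intr(K)$, and so on $K$. For
$u\in K$ and $\xi\in(0,1)$ we may thus add $(1-\xi)\nabla\phi(x)^Tu$ to the
left-hand side of~\eqref{e-scale}. The result is
\begin{equation}\label{e-key}
(1-\xi)\,\ell_x(u)+\xi\,\ell_x(w)\leq\phi(w)+\nu\log(1/\xi).
\end{equation}
By addition, \eqref{e-prox} and~\eqref{e-key} also hold for pairs, with $2\nu$
in place of $\nu$.

\subsection{Termination of the line searches}

The argument in this subsection is standard~\cite{Nem:04,Tse:08,JSV:26}. Let
$\|A\|=\max\{u^TAv\mid\|u\|\leq1,\ \|v\|\leq1\}$. By~\ref{B3} and the
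arithmetic--geometric mean inequality,
\begin{equation}\label{e-cs}
|(u-u')^TA(v-v')|\leq\|A\|\big(d(u,u')+d(v,v')\big)
\quad\mbox{for $u,u',v,v'\in C^\circ$}.
\end{equation}
Suppose $t\|A\|\leq\delta$. Then~\eqref{e-test-pdhg} is immediate
from~\eqref{e-cs}. For EG, \eqref{e-prox} for the projection $\bar x$ at
$u=x^+$, and~\eqref{e-cs}, give respectively
\begin{align*}
t(Ax_k-b)^T(\bar x-x^+)&\leq d(x^+,x_k)-d(x^+,\bar x)-d(\bar x,x_k),\\
t(A\bar x-Ax_k)^T(\bar x-x^+)&\leq d(x^+,\bar x)+d(\bar x,x_k).
\end{align*}
Their sum is~\eqref{e-test-eg}. So in both methods only stepsizes greater than
$\delta/\|A\|$ can be rejected. The first trial is at least $t_{k-1}$, and
therefore $t_k\geq\min\{t_{k-1},\delta\beta/\|A\|\}$. By induction,
\begin{equation}\label{e-tmin}
t_k\geq t_{\min}:=\min\{t_{-1},\delta\beta/\|A\|\},
\end{equation}
where $t_{\min}=t_{-1}$ if $A=0$.

\subsection{Convergence results}

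The averaged iterates and the quantity to be bounded are
\[
\yavg_k=(\xavg_k,\zavg_k)=\frac1{T_k}\sum_{i=0}^kt_i\bar y_i,\qquad
T_k=\sum_{i=0}^kt_i,\qquad \eta_k=q(\xavg_k)+q(\zavg_k).
\]
For EG, $\eta_k=2q(\xavg_k)$. We number the constants as in~\cite{JSV:26}. Let
\[
\rho_2=\max_{u,u',v,v'\in C}|(u-u')^TA(v-v')|,\qquad
\Gamma_k=\sum_{i=1}^k\max\{t_i-t_{i-1},0\}.
\]
(In~\cite{JSV:26}, $\rho_2$ is a supremum over the dense subset
$C\cap\dom\phi$, which gives the same value.) The two methods differ only in
the term
\[
E_k=\begin{cases}
2\rho_2(t_0+\Gamma_k)&\mbox{for Algorithm~\ref{alg-pdhg}}\\
0&\mbox{for Algorithm~\ref{alg-eg}.}
\end{cases}
\]
Finally, for a pair $w\in C\times C$, let
\begin{align*}
\rho(w)&=\phi(w)-\min_{u\in C\times C}\ell_{y_0}(u)\\
&=\phi(w)-\phi(x_0)-\phi(z_0)+\max_{u_1,u_2\in C}
\big(\nabla\phi(x_0)^T(x_0-u_1)+\nabla\phi(z_0)^T(z_0-u_2)\big).
\end{align*}
Taking $u=w$ shows that $\rho(w)\geq d(w,y_0)\geq0$.

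\begin{theorem}\label{thm-main}
Assume \ref{B1}--\ref{B5}. Let $w\in C\times C$ with $\phi(w)<\infty$, and let
$\xi\in(0,1)$. Then, for both algorithms and all $k\geq0$,
\begin{equation}\label{e-main}
(1-\xi)\,\eta_k+\xi\,G(\yavg_k,w)\leq
\frac{2\nu\log(1/\xi)+\rho(w)+E_k}{(k+1)\,t_{\min}}.
\end{equation}
\end{theorem}
See Appendix~\ref{s-proof-main} for the proof. The choice $w=(\hat x,\hat x)$,
$\xi=1/(k+2)$ gives the main theorem of~\cite{JSV:26}.

\begin{theorem}[{\cite[theorem~5]{JSV:26}}]\label{thm-log}
Assume \ref{B1}--\ref{B5}, and let $\rho_3=\rho((\hat x,\hat x))$. Then, for
both algorithms and all $k\geq0$,
\[
\eta_k\leq\frac{2\nu\log(k+2)+\rho_3+E_k}{(k+1)\,t_{\min}}
+\frac{2(\hat s^T\hat x+\rho_2)}{k+2}.
\]
\end{theorem}
The choice $w=(x^\star,x^\star)$, $\xi=1/2$ gives its companion.

\begin{theorem}[{\cite[theorem~6]{JSV:26}}]\label{thm-finite}
Assume \ref{B1}--\ref{B5}. Let $x^\star$ be a solution of~\eqref{e-prob} with
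$\phi(x^\star)<\infty$, and let $\rho_4=\rho((x^\star,x^\star))$. Then, for
both algorithms and all $k\geq0$,
\[
\eta_k\leq\frac{2\,(2\nu\log2+\rho_4+E_k)}{(k+1)\,t_{\min}}.
\]
\end{theorem}
The two substitutions are carried out in Appendices~\ref{s-proof-log}
and~\ref{s-proof-finite}. With $\eta_k$ and $E_k$ written out for each method,
these are exactly the four bounds in \cite[theorems~5 and~6]{JSV:26}. They are
$O((\log k)/k)$ and $O(1/k)$, respectively, for EG with any growth factors
$\gamma_k$, and for PDHG when $\Gamma_k$ is bounded.

\section{Conclusion}\label{s-conclusion}

The infinite term in the classical ergodic bounds appears only when the
distance to the last iterate is dropped. If that distance is kept, the bound
is affine in the comparison point and holds on the whole truncated cone.
Logarithmic homogeneity is then needed only to rescale the tangent function at
the last iterate. This gives the rates of~\cite{JSV:26} for Bregman PDHG and
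EG by one argument, whether or not the kernel is a barrier.

\appendix

\section{Proofs of the convergence results}\label{s-proofs}

\subsection{Proof of Theorem~\ref{thm-main}}\label{s-proof-main}

Fix $u\in C\times C$ and let $c_i=\frac12(y_i-u)^TS(y_i-u)$.
Apply~\eqref{e-prox} to the projection~\eqref{e-common-a} at iteration $i$,
and add~\eqref{e-common-b}. The terms $d(y_{i+1},y_i)$ cancel, and we get
\begin{align}
t_iG(\bar y_i,u)
&\leq\ell_{y_{i+1}}(u)-\ell_{y_i}(u)
+t_i\big(\tfrac12\Delta_i^TS\Delta_i-\Delta_i^TS(y_{i+1}-u)\big)\nonumber\\
&=\ell_{y_{i+1}}(u)-\ell_{y_i}(u)+t_i(c_i-c_{i+1}).\label{e-step}
\end{align}
The equality holds because $y_i-u=(y_{i+1}-u)-\Delta_i$ and $S$ is symmetric.
For EG every $c_i$ is zero. For PDHG, $c_i=(z_i-u_2)^TA(x_i-u_1)$, so
$0\leq c_i+\rho_2\leq2\rho_2$ and
\[
\sum_{i=0}^kt_i(c_i-c_{i+1})
=t_0(c_0+\rho_2)+\sum_{i=1}^k(t_i-t_{i-1})(c_i+\rho_2)-t_k(c_{k+1}+\rho_2)
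\leq E_k.
\]
Since $G(\cdot,u)$ is affine, summing~\eqref{e-step} over $i=0,\ldots,k$ gives
\begin{equation}\label{e-sum}
T_k\,G(\yavg_k,u)\leq\ell_{y_{k+1}}(u)-\min_{C\times C}\ell_{y_0}+E_k
\quad\mbox{for all $u\in C\times C$}.
\end{equation}
By~\eqref{e-G}, we can choose $u$ with $G(\yavg_k,u)=\eta_k$. Add $1-\xi$
times~\eqref{e-sum} at this point to $\xi$ times~\eqref{e-sum} at $w$, and
apply~\eqref{e-key} to $\ell_{y_{k+1}}$:
\[
T_k\big((1-\xi)\,\eta_k+\xi\,G(\yavg_k,w)\big)
\leq2\nu\log(1/\xi)+\rho(w)+E_k.
\]
The right-hand side is nonnegative, and $T_k\geq(k+1)t_{\min}$
by~\eqref{e-tmin}. This proves~\eqref{e-main}.

\subsection{Proof of Theorem~\ref{thm-log}}\label{s-proof-log}

Take $w=(\hat x,\hat x)$ and $\xi=1/(k+2)$. With $u$ chosen as above,
$\eta_k-G(\yavg_k,w)=F(\yavg_k)^T(w-u)$. This is a sum of two terms of the
form
\[
(Ap-b)^T(\hat x-v)=\hat s^T\hat x-\hat s^Tv+(\hat x-v)^TA(p-\hat x)
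\leq\hat s^T\hat x+\rho_2,
\]
with $p,v\in C$. Hence the left-hand side of~\eqref{e-main} is at least
$\eta_k-2\xi(\hat s^T\hat x+\rho_2)$, and the theorem follows.

\subsection{Proof of Theorem~\ref{thm-finite}}\label{s-proof-finite}

Theorem~\ref{thm-log}, applied to any run of Algorithm~\ref{alg-eg} with
$k\to\infty$, shows that $q(x^\star)=\min_Cq\leq0$. Take $w=(x^\star,x^\star)$
and $\xi=1/2$. For either algorithm, \eqref{e-G} gives
\[
G(\yavg_k,w)=-G(w,\yavg_k)\geq-2q(x^\star)\geq0.
\]
Hence the left-hand side of~\eqref{e-main} is at least $\eta_k/2$, and the
theorem follows.

\begin{thebibliography}{99}

\bibitem{AHR:12}
J.~Abernethy, E.~Hazan, and A.~Rakhlin.
Interior-point methods for full-information and bandit online learning.
\emph{IEEE Transactions on Information Theory}, 58:4164--4175, 2012.

\bibitem{ChP:16}
A.~Chambolle and T.~Pock.
On the ergodic convergence rates of a first-order primal--dual algorithm.
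\emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem{ChT:93}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman
functions.
\emph{SIAM Journal on Optimization}, 3:538--543, 1993.

\bibitem{DMT:26}
A.~De~Marchi, Y.~Malitsky, and A.~B. Taylor.
Mirror descent algorithms with logarithmic barriers.
arXiv:2608.22834, 2026.

\bibitem{HeY:12}
B.~He and X.~Yuan.
Convergence analysis of primal-dual algorithms for a saddle-point problem:
from contraction perspective.
\emph{SIAM Journal on Imaging Sciences}, 5:119--149, 2012.

\bibitem{JSV:26}
X.~Jiang, J.~Shao, and L.~Vandenberghe.
Bregman primal--dual methods for conic linear optimization via exact-penalty
and self-dual formulations.
arXiv preprint, November 2026.

\bibitem{LFN:18}
H.~Lu, R.~M. Freund, and Yu.~Nesterov.
Relatively smooth convex optimization by first-order methods, and
applications.
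\emph{SIAM Journal on Optimization}, 28:333--354, 2018.

\bibitem{Nem:04}
A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities
with Lipschitz continuous monotone operators and smooth convex-concave saddle
point problems.
\emph{SIAM Journal on Optimization}, 15:229--251, 2004.

\bibitem{Nes:11}
Yu.~Nesterov.
Barrier subgradient method.
\emph{Mathematical Programming}, 127:31--56, 2011.

\bibitem{NeN:94}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem{SoS:00}
M.~V. Solodov and B.~F. Svaiter.
An inexact hybrid generalized proximal point algorithm and some new results on
the theory of Bregman functions.
\emph{Mathematics of Operations Research}, 25:214--230, 2000.

\bibitem{Tse:08}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

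\end{thebibliography}

\end{document}
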